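# Near-Optimal Oracle Complexity of High-Accuracy Isotropic Total Variation Reconstruction on the Planar Pixel Grid

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a convex data fidelity term plus the forward-difference isotropic total variation (TV) over square images with $n$ pixels and values in $[0,1]$. Suppose that the gradient of the data term has norm at most $L$, where $20\le L\le\sqrt n$, and Lipschitz constant at most $nL^2$. We show that $O(\sqrt L\,n^{3/4}\log^3(n/\varepsilon))$ gradient rounds suffice for accuracy $\varepsilon$, without any strong convexity of the data term. At $\varepsilon=n^{-3}$ this is optimal up to logarithms, even for randomized methods and least squares data, whereas anisotropic TV requires $\Omega(n)$ rounds. Up to logarithms, the same bounds hold at $\varepsilon=1/(n\log n)$ for proximal consensus methods with non-smooth terms whose Lipschitz constants sum to at most $L$. The proof shows that isotropic TV grows quadratically, up to a small additive error, in all but about $\sqrt L\,n^{3/4}$ directions. Only accesses to the data are counted, not the arithmetic at the fusion center.

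**Keywords** Total variation · Image reconstruction · Consensus · Oracle complexity · Level method

**Mathematics Subject Classification** 49N45 · 90C25 · 90C60

## 1 Introduction

### 1.1 Problem Formulation

Reconstruction with TV regularization [15] is usually carried out by solving

$$\min_{x\in X}\ \Phi(x):=F(x)+\mathrm{TV}(x),\qquad F=\sum_{i=1}^mF_i,\qquad \mathrm{TV}(x)=\sum_{y\in\Omega}|Kx(y)|. \tag{1.1}$$

Here $\Omega=\{1,\dots,N\}^2$, $n=N^2\ge4$ and $X=[0,1]^\Omega$. The $j$th component of $Kx(y)\in\mathbb R^2$ is $x(y+e_j)-x(y)$, or $0$ if $y+e_j\notin\Omega$. The regularization weight is absorbed into $F$. We write $|\cdot|$ for the Euclidean norm in the plane and $\|\cdot\|$ for all other Euclidean and spectral norms. *Anisotropic* TV uses the $\ell_1$ norm of $Kx(y)$ instead. The letters $C,c$ denote positive absolute constants.

As in the centralized consensus model of Ye [17], each $F_i$ is held by its own computing unit. In one *round*, a fusion center sends an image to the units and collects their answers. We consider two settings.

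**(S) Smooth data.** The function $F$ is convex, and on $X$ its gradient is $M$-Lipschitz with $\|\nabla F\|\le L$. The units return values and gradients. Examples are least squares, logistic, and Poisson data with a nonnegative matrix and positive background.

**(P) Non-smooth data.** Each $F_i$ is convex and $G_i$-Lipschitz on $\mathbb R^n$, and $F$ is $L$-Lipschitz on $\mathbb R^n$. We put $G=\sum_iG_i$. Unit $i$ returns $w_i=(I+\mu_i\partial F_i)^{-1}(x)$ and $F_i(w_i)$, where the method chooses $\mu_i>0$. An example is $\ell_1$ data.

The case of constant $L$ is the natural one under grid refinement. If $\Phi/N$ discretizes a fixed functional on the unit square, then $L$ corresponds to the $L^2$-Lipschitz constant of its data term, and $M$ has order $1/N$.

Ye's algorithm has rate $O(1/t)$, so it needs many rounds when $\varepsilon$ is small. Cutting plane methods need about $n\log(1/\varepsilon)$ rounds [12], just as they would without a regularizer. We ask how much the TV term itself reduces this number.

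### 1.2 Our Contribution

Throughout, $1\le L\le N$, $0<\varepsilon<1$, and

$$k_L:=\sqrt L\,n^{3/4}.$$

We prove three results.

1. **Quadratic growth in most directions** (Theorem 2.1). Under (S), for every $\eta\in(0,1)$ there is a subspace $V$ of dimension $O(k_L\log(n/\eta))$ such that
$$\Phi(x)-\min_X\Phi+\eta\ \ge\ c\,(L/N)^{3/2}\operatorname{dist}(x,V)^2\qquad(x\in X).$$

2. **A sublinear number of rounds** (Theorem 2.2). Under (S) with $M\le nL^2$, accuracy $\varepsilon$ is reached in $O(k_L\log^3(n/\varepsilon))$ rounds. Under (P) with $G\le L$, it is reached in $O\big(k_L(1+(n\varepsilon)^{-1/3})\log^3(n/\varepsilon)\big)$ rounds.

3. **Matching lower bounds** (Theorem 3.1). For $L\ge20$, every randomized method needs $\Omega(k_L/\log n)$ rounds at $\varepsilon=n^{-3}$ in the first class, and at $\varepsilon=1/(n\log n)$ in the second. With anisotropic TV it needs $\Omega(n)$ rounds.

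For fixed $L\ge20$ and these accuracies, the complexity is therefore $n^{3/4}$ for isotropic TV and $n$ for anisotropic TV, up to logarithms. The two seminorms differ by at most a factor $\sqrt2$, so the gain cannot come from the size of the TV ball alone.

### 1.3 Proposed Algorithm

For a nonempty compact convex set $S\subset\mathbb R^n$ and $\sigma>0$, the Wills functional is

$$W_\sigma(S)=(2\pi\sigma^2)^{-n/2}\int_{\mathbb R^n}\exp\Big(-\frac{\operatorname{dist}(u,S)^2}{2\sigma^2}\Big)\,du. \tag{1.2}$$

Let $\operatorname{cen}_\sigma(S)$ be the mean of the probability density proportional to the integrand. Let $\hat F$ be the maximum of all linearizations of $F$ received so far, and let $\Pi_S$ be the projection onto $S$. By increasing $M$ if necessary, we assume $M\ge nL^2$.

**Algorithm 1** Level method for (1.1) under (S).

Set $t_0=k_L(M/(nL^2))^{1/3}$, $\alpha=1/t_0$ and $\bar x=0$. Query the units at $0$, and repeat the following phase.

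1. Compute $b=\min_X(\hat F+\mathrm{TV})$ and $\Delta=\Phi(\bar x)-b$. If $\Delta\le\varepsilon$, return $\bar x$.
2. Set $\lambda=b+\Delta/2$, $\rho=(\Delta t_0/(4M))^{1/2}$ and $S=\{x\in X:\hat F(x)+\mathrm{TV}(x)\le\lambda\}$.
3. While $S\ne\emptyset$ and $\Phi(\bar x)>\lambda+\Delta/4$:
   - Put $u=\operatorname{cen}_{\rho/2}(S)$. Query at $(1-\alpha)\bar x+\alpha u$, and update $\hat F$ and $S$.
   - If $S\neq\emptyset$ and $\operatorname{dist}(u,S)\le\rho$, replace $\bar x$ by $(1-\alpha)\bar x+\alpha\Pi_Su$ and query there.

Under (P), the algorithm is applied to the Moreau envelopes of the $F_i$. The units then do the same kind of work as in [17]. The center does much more, since it solves convex programs and computes centroids. We treat these operations as exact. The subspace $V$ appears only in the analysis.

### 1.4 Related Work

Accelerated and primal-dual methods for (1.1) have bounds polynomial in $1/\varepsilon$ [1, 5, 6, 17]. Their rates are optimal for general linear operators in high dimension [14], but those lower bounds do not concern the image gradient. Preconditioning gives grid-independent bounds for TV denoising, again polynomial in $1/\varepsilon$ [8]. We know of no earlier bound for general data terms that is sublinear in $n$ and polylogarithmic in $1/\varepsilon$.

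Bullins et al. [3] and Loginov et al. [10] showed that a small feasible set can improve the classical rates. Algorithm 1 follows the accelerated level method of Lan [9] and the use of stable centers in [10], where the centers are Steiner points. The centroid in (1.2) lets us combine their width argument with the classical center-of-gravity argument [11, 12]. Our random subspace argument for the lower bound is in the spirit of [2].

For continuum TV, an $L^2$ bound on a subgradient gives geometric information on level sets through the coarea formula [4]. Forward-difference isotropic TV has no such formula. We use instead an exact discrete inequality suggested by the Hopf–Cole transformation [7], and a one-sided estimate analogous to Oleinik's [13].

## 2 Convergence Analysis

A *dual field* is a map $z:\Omega\to\mathbb R^2$ with $|z|\le1$. If $\mathrm{TV}(x)-\langle K^{\mathrm T}z,x\rangle$ is small, then $Kx$ is almost parallel to $z$. This is a discrete transport equation for $x$, and we will bound the dimension of its space of approximate solutions. As $z$ may oscillate from pixel to pixel, we first replace it by a more regular field with the same divergence.

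Write
$$\bar\nabla\varphi(y)=\big(\varphi(y)-\varphi(y-e_1),\ \varphi(y)-\varphi(y-e_2)\big),\qquad (w_1,w_2)^\perp=(w_2,-w_1).$$
Away from the boundary,
$$K^{\mathrm T}z(y)=z_1(y-e_1)-z_1(y)+z_2(y-e_2)-z_2(y). \tag{2.1}$$
The right side vanishes for $z=(\bar\nabla\varphi)^\perp$. Conversely, a field for which it vanishes on a square has this form on that square.

**Lemma 2.1** *(a) Let $0<r\le1$ and $w\in\mathbb R^2$. Suppose that finitely many functions satisfy $|\bar\nabla\varphi_j(y)-w|\le r$. Then so does $\varphi=\tau\log\sum_je^{\varphi_j/\tau}$, for $\tau=2$ and for $\tau=-2$.*

*(b) Let $a,b\in\mathbb Z^2$. If $|\bar\nabla\varphi|\le1$ within distance $3|b-a|+2$ of $a$, then*
$$\varphi(b)-\varphi(a)\le|b-a|+6\log(2|b-a|+1).$$

*Proof* We use $e^s\le1+s+s^2$ for $|s|\le1$.

(a) Let $d$ equal $\bar\nabla\varphi_j(y)-w$ with probability proportional to $e^{\varphi_j(y)/\tau}$. The $i$th component of $\bar\nabla\varphi(y)-w$ is $-\tau\log\mathbb Ee^{-d_i/\tau}$. It differs from $\mathbb Ed_i$ by at most $\operatorname{Var}(d_i)/2$. With $v=\mathbb E|d-\mathbb Ed|^2$, we get
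$$|\bar\nabla\varphi(y)-w|\le\sqrt{r^2-v}+v/2\le r.$$

(b) Assume $a\ne b$. The pairs of edges leaving the three vertices of the triangle $\{y,y-e_1,y-e_2\}$ are
$$(-e_1,-e_2),\qquad(e_1,e_1-e_2),\qquad(e_2,e_2-e_1).$$
Each pair is a lattice basis, and their cones and the opposite cones cover the plane. If necessary, exchange $a$ with $b$ and $\varphi$ with $-\varphi$. Then $b-a=if+jf'$ for one such pair $(f,f')$ and integers $i,j\ge0$. Put $k=i+j\le\sqrt2\,|b-a|$.

Let $\nu=(b-a)/|b-a|$ and $\psi(y)=\varphi(y)-\nu\cdot y$. From $|\bar\nabla\psi+\nu|\le1$ we obtain $\nu\cdot\bar\nabla\psi\le-|\bar\nabla\psi|^2/2$.

Start a random walk at $a$ with steps $f$ and $f'$, taken with probabilities $i/k$ and $j/k$. At any position, both steps are edges of one triangle. Let $g$ be the value of $\bar\nabla\psi$ on that triangle. The increment $\xi$ of $\psi$ satisfies $\mathbb E\xi\le-|g|^2/3$ and $\xi^2\le2|g|^2\le8$, so $\mathbb Ee^{\xi/6}\le1$. After $k$ steps the walk is at $b$ with probability at least $1/(k+1)$, because $i$ is a mode of the binomial law. Hence $\psi(b)-\psi(a)\le6\log(k+1)$. ∎

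For an $R\times R$ block $B$ of pixels, let $3B$ and $41B$ be its concentric enlargements. Call $B$ *interior* if $41B$ lies in $\Omega$ at distance at least $2$ from the boundary.

**Lemma 2.2** *Let $z$ be a dual field, $q=K^{\mathrm T}z$ and $\eta\in(0,1)$. Let $B$ be an interior block with $R\ge10$ and $\kappa:=\|q|_{41B}\|\le1/2$. There is a field $\zeta$ such that*

- *$K^{\mathrm T}\zeta=q$, and $\zeta=z$ outside $41B$;*
- *$|\zeta|\le1+\eta$ everywhere, and $|\zeta|\le1$ on $B$.*

*Moreover, some field $\nu$ of unit vectors on $B$ satisfies*
$$\sum_{y\sim y'}|\nu(y)-\nu(y')|\le CR,\qquad \sum_{y\in B}|\zeta(y)-\nu(y)|^2\le C\big(\kappa R^2+R\log(n/\eta)\big), \tag{2.2}$$
*where the first sum is over adjacent pixels of $B$.*

*Proof* Finitely supported functions on $\mathbb Z^2$ satisfy the discrete Sobolev inequality $\|f\|\le\sum|\nabla f|$, with forward differences. By the Hahn–Banach theorem, there is a field $w$ with $|w|\le\kappa$ and $K^{\mathrm T}w=q$ on $41B$. Thus $z=w+(\bar\nabla\varphi)^\perp$ on $41B$, where $|\bar\nabla\varphi|\le1+\kappa$.

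*Construction of $\zeta$.* Let $h(y)=|y|-4\log(1+|y|/4)$. Its gradient has norm $|y|/(|y|+4)$ and its Hessian has norm at most $1/(|y|+4)$. Therefore $|\bar\nabla h|\le1$.

Let $\Gamma$ be the outermost layer of pixels of $3B$, and define
$$\chi(y)=-2\log\sum_{a\in\Gamma}e^{-[\varphi(a)+(1-\kappa)h(y-a)]/2},\qquad \varphi'=2\log\Big(e^{\varphi/2}+\frac\eta3e^{\chi/2}\Big).$$
Lemma 2.1(a) gives $|\bar\nabla\chi|\le1-\kappa$, so $|w+(\bar\nabla\chi)^\perp|\le1$. A second application gives $|w+(\bar\nabla\varphi')^\perp|\le1$. On $\Gamma$ we have $\chi\le\varphi$, and hence $0\le\varphi'-\varphi\le2\eta/3$. Put
$$\zeta=z+\big(\bar\nabla[(\varphi'-\varphi)\mathbf 1_{3B}]\big)^\perp.$$
If the stencil of $\bar\nabla$ lies in $3B$, then $\zeta=w+(\bar\nabla\varphi')^\perp$. Any other stencil meets $3B$ only in $\Gamma$, so there $|\zeta-z|\le\eta$. This proves the two listed properties.

*Comparison with a distance function.* Let
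$$\chi_0(y)=\min_{a\in\Gamma}\big(\varphi(a)+|y-a|\big),\qquad E=\kappa R+\log(n/\eta).$$
On $3B$ we have $|\chi-\chi_0|\le CE$. Lemma 2.1(b), applied to $\varphi/(1+\kappa)$, gives $\varphi\le\chi_0+CE$. Since $\chi+2\log(\eta/3)\le\varphi'\le\max(\varphi,\chi)+2$, it follows that
$$|\varphi'-\chi_0|\le CE\quad\text{on }3B. \tag{2.3}$$

For $y\in B$, let $\nu_0(y)=(y-a)/|y-a|$, where $a$ attains the minimum in $\chi_0(y)$. For lattice vectors $f$ with $|f|\le2$, the numbers
$$\delta_f(y)=\chi_0(y)+\nu_0(y)\cdot f+C/R-\chi_0(y+f)$$
are nonnegative, because $|y-a|\ge R$. Now $\delta_f+\delta_{-f}$ is $2C/R$ minus a second difference of the $1$-Lipschitz function $\chi_0$. Summing along lines gives $\sum_B\delta_f\le CR$. Hence
$$\sum_{y\in B}|\chi_0(y+f)-\chi_0(y)-\nu_0(y)\cdot f|\le CR.$$
In particular, $\sum_B|\bar\nabla\chi_0-\nu_0|\le CR$. For adjacent $y,y'$, expand $\chi_0(y'+e_j)-\chi_0(y')$ once about $y$ and once about $y'$. This shows that $\sum_{y\sim y'}|\nu_0(y)-\nu_0(y')|\le CR$.

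Summation by parts and (2.3) now yield
$$\sum_B(1-\nu_0\cdot\bar\nabla\varphi')\le CR+\sum_B\nu_0\cdot\bar\nabla(\chi_0-\varphi')\le CER.$$
Take $\nu=\nu_0^\perp$. On $B$ we have $|\zeta-\nu|^2\le2(1-\nu\cdot\zeta)\le2(1-\nu_0\cdot\bar\nabla\varphi')+2\kappa$, which proves (2.2). ∎

We turn to the transport equation. Identify the pixel $y$ with the triangle $T_y=\{y,y+e_1,y+e_2\}$, so that $Kv(y)$ is the gradient of the affine interpolant of $v$ on $T_y$. For $|\zeta(y)|\le1$, put $s_y=1-|\zeta(y)|^2$ and
$$\beta_y(v)^2=|Kv(y)|^2-(\zeta(y)\cdot Kv(y))^2=(\zeta(y)^\perp\cdot Kv(y))^2+s_y|Kv(y)|^2. \tag{2.4}$$

**Lemma 2.3** *Let $B$, $\kappa$, $\eta$ and $\zeta$ be as in Lemma 2.2. The quadratic form $Q(v)=\sum_{T_y\subset B}\beta_y(v)^2$ on $\mathbb R^B$ has at most $C(\kappa R^2+R\log(n/\eta))$ eigenvalues below $cR^{-3}$.*

*Proof* We pin a small set of pixels, and express every other value of $v$ through values further along the flow.

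*Step 1: types.* Call the six unit normals to the sides of $T_y$ *special*. They are $\pm e_1$, $\pm e_2$ and $\pm(e_1+e_2)/\sqrt2$. Cut the unit circle at the midpoints between consecutive special directions, all rotated by a common angle of at most $5^\circ$. By averaging over the angle and using (2.2), we can arrange that at most $CR$ adjacent pairs have their values of $\nu$ in different arcs.

Call $y$ *regular* if its $3\times3$ neighborhood lies in $B$ and every $y'$ in this neighborhood satisfies two conditions: $\nu(y')$ is in the same arc as $\nu(y)$, and $|\zeta(y')-\nu(y)|\le1/16$. The *type* of $y$ is the special direction in that arc. Regular vertices of a common triangle have the same type. Pin all irregular pixels. By (2.2), their number is within the claimed bound.

*Step 2: relations along a line.* Fix a type $e$. The *base* of a triangle is its side orthogonal to $e$, and the opposite vertex is its *apex*. We may assume that $e$ points from base to apex, since changing the signs of $e,\zeta,q$ preserves $Q$ and $|q|$.

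Consider a maximal string $y_1,\dots,y_l$ of consecutive regular pixels of type $e$ on a line of bases, with unit tangent $e'$. Its neighbors $y_0,y_{l+1}$ are pinned, and $l<R$. For $0\le i\le l$, let $T_i$ be the triangle with base $y_iy_{i+1}$. Denote its apex by $y_i^*$ and its other data by $\zeta_i,s_i,\beta_i$. Put $u_i=\zeta_i\cdot e'$ and $\theta=1/(8R)$.

The arc of $e$ stays more than $17^\circ$ from the other special directions. Thus $\zeta_i\cdot e>0$, and both $\zeta_i\cdot(y_i^*-y_i)$ and $\zeta_i\cdot(y_i^*-y_{i+1})$ are at least $c$. By (2.4), the gradient of $v$ on $T_i$ is within $C\beta_i$ of a multiple of $\zeta_i$. Consequently
$$v(y_{i+1})=(1-r_i)v(y_i)+r_iv(y_i^*)+O(\beta_i),\qquad r_i=\frac{\zeta_i\cdot(y_{i+1}-y_i)}{\zeta_i\cdot(y_i^*-y_i)}<1. \tag{2.5}$$
If $u_i\ge-\theta$, the absolute values of the two coefficients in this *forward relation* sum to at most $1+C\theta$. If $u_i\le\theta$, the symmetric *backward relation* expresses $v(y_i)$ through $v(y_{i+1})$ and $v(y_i^*)$, with the same bounds.

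Next let $d_i=1-\zeta_i\cdot e$, so that $0\le d_i\le u_i^2+s_i$. Let $d^0\ge0$ be the same quantity on the triangle whose apex is $y_i$. For a horizontal or vertical line, oriented by $e_1$ or $e_2$, formula (2.1) reads
$$u_i-u_{i-1}=-q(y_i)+d_i-d^0.$$
For a diagonal line it reads
$$u_i-u_{i-1}=-\sqrt2\,q(y_i)+d_{i-1}+d_i-2d^0.$$
In all cases we obtain the one-sided estimate
$$u_i-u_{i-1}\le\sqrt2\,|q(y_i)|+d_{i-1}+d_i\qquad(1\le i\le l). \tag{2.6}$$

*Step 3: rules.* Label $T_i$ with $+$ if $u_i>\theta$, and with $-$ if $u_i<-\theta$. Otherwise give it the label of $T_{i-1}$, or $+$ if $i=0$.

If $T_{i-1}$ has label $+$, its forward relation is the rule for $y_i$. If $T_{i-1}$ and $T_i$ both have label $-$, the backward relation of $T_i$ is the rule for $y_i$. Each remaining pixel $y_b$ ends an *upcrossing*: for some $a<b$ we have $u_a<-\theta$, $u_b>\theta$, and $|u_i|\le\theta$ for $a<i<b$. Distinct upcrossings involve disjoint sets of triangles.

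Consecutive $u_i$ differ by at most $1/8$, so $|u_a|,|u_b|\le1/4$. Summing (2.6) gives
$$u_b-u_a\le\sqrt2\sum_{i=a+1}^b|q(y_i)|+2\sum_{i=a}^bs_i+\frac{u_b-u_a}2+2R\theta^2.$$
Since $u_b-u_a>2\theta$ and $2R\theta^2=\theta/4$, one of the two sums is at least $\theta/8$. If the first is, pin $y_b$. This adds at most $CR\sum_B|q|\le C\kappa R^2$ pins in total.

Otherwise $\bar s:=\sum_{i=a}^bs_i\ge\theta/8$. For each $i\in[a,b]$ with $s_i>0$, let $i'=\min(i+1,b)$. By (2.4),
$$v(y_{i'})=v(y_i^*)+O(\beta_i/\sqrt{s_i}).$$
Apply (2.5) on $T_{i'},\dots,T_{b-1}$, where $|u_j|\le\theta$. This expresses $v(y_b)$ through apex values. The rule for $y_b$ is the average of these expressions with weights $s_i/\bar s$. Its coefficients have absolute sum at most $(1+C\theta)^{b-a}$. Its error is at most
$$C\sum_{i=a}^b\beta_i+\frac C{\bar s}\sum_{i=a}^b\sqrt{s_i}\,\beta_i\le C\sqrt R\,\Big(\sum_{i=a}^b\beta_i^2\Big)^{1/2}.$$

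Set $\omega(y_b)=b-a$ for such a rule, and $\omega(y)=1$ for the others. Every unpinned pixel now has a rule
$$v(y)=\sum_{y'}P(y,y')v(y')+f(y),$$
where $P$ is independent of $v$, the remainder $f$ is linear in $v$, and
$$\sum_{y'}|P(y,y')|\le e^{C_0\omega(y)/R},\qquad\sum_y\omega(y)\le CR^2,\qquad\|f\|^2\le CR\,Q(v). \tag{2.7}$$
The dependencies among unpinned pixels are acyclic. They preserve the type, and each of them either moves to the next line on the apex side or moves along a base. Each base is used in only one direction, determined by its label.

*Step 4: random pins.* Pin each remaining pixel independently, leaving $y$ unpinned with probability $e^{-2(C_0+1)\omega(y)/R}$. The expected number of new pins is at most $CR$.

If $v$ vanishes on all pins, then $v=\mathcal Gf$ on the other pixels. Here $\mathcal G(y,y')$ sums the products of entries of $P$ over all pin-free paths from $y$ to $y'$. Minkowski's inequality gives
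$$\big(\mathbb E\,\mathcal G(y,y')^2\big)^{1/2}\le\sum_{j\ge0}\bar P^{\,j}(y,y'),\qquad \bar P(y,y')=e^{-(C_0+1)\omega(y)/R}|P(y,y')|.$$
The matrix $\bar P$ is acyclic and has row sums at most $e^{-1/R}$. So $\sum_j\bar P^{\,j}$ has entries at most $1$ and row sums at most $2R$. It follows that $\mathbb E\|\mathcal G\|_{\mathrm F}^2\le2R^3$.

By Markov's inequality, some outcome has at most $CR$ new pins and $\|\mathcal G\|_{\mathrm F}^2\le6R^3$. Then at most $6R$ singular values of $\mathcal G$ exceed $R$. Require $v$ to vanish on the pins, and $f$ to be orthogonal to the corresponding right singular vectors. On this subspace, (2.7) gives
$$\|v\|^2\le R^2\|f\|^2\le CR^3Q(v).$$
Its codimension is within the claimed bound, so the min–max principle completes the proof. ∎

For $p\in\mathbb R^n$, define
$$D_p(x)=\mathrm{TV}(x)-\langle p,x\rangle-\min_{x'\in X}\big(\mathrm{TV}(x')-\langle p,x'\rangle\big).$$

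**Theorem 2.1** *Let $\|p\|\le L$ and $\eta\in(0,1)$. There are a subspace $V$ with $\dim V\le Ck_L\log(n/\eta)$ and linear maps $\mathcal A:\mathbb R^n\to\mathbb R^{2n}$ and $\mathcal H:\mathbb R^{2n}\to\mathbb R^n$ such that*
$$\mathcal H\mathcal A=\Pi_{V^\perp},\qquad\|\mathcal H\|^2\le C(N/L)^{3/2},$$
*and, for all $x\in X$,*
$$\|\mathcal Ax\|^2\le C(D_p(x)+\eta),\qquad\|\mathcal Ax\|_1^2\le C\,\mathrm{TV}(x)\,(D_p(x)+\eta). \tag{2.8}$$

Under (S), take $p=-\nabla F(x^*)$ at a solution $x^*$ of (1.1). Then $D_p\le\Phi-\min_X\Phi$ on $X$, which gives the growth estimate in Sect. 1.2.

*Proof* We first remove the box constraint. Let $g(x)=\sum_yg_y(x(y))$, where $g_y(s)=-p(y)\min(s,1)$ if $p(y)\ge0$, and $g_y(s)=-p(y)\max(s,0)$ otherwise. This convex function equals $-\langle p,\cdot\rangle$ on $X$. Clipping to $[0,1]$ increases neither $g$ nor TV. Hence a zero $x^0\in X$ of $D_p$ minimizes $\mathrm{TV}+g$ on $\mathbb R^n$.

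So there is a dual field $z$ for which $q=K^{\mathrm T}z$ satisfies $\langle q,x^0\rangle=\mathrm{TV}(x^0)$ and $-q\in\partial g(x^0)$. It follows that $|q(y)|\le|p(y)|$ for all $y$, and that
$$\sum_y\big(|Kx|-z\cdot Kx\big)\le D_p(x)\qquad(x\in X). \tag{2.9}$$

Let $R=\lceil\sqrt{N/L}\rceil$. If $R<10$, then $n\le10k_L$ and we take $V=\mathbb R^n$ and $\mathcal A=\mathcal H=0$. Otherwise tile the plane by $R\times R$ blocks. Apply Lemmas 2.2 and 2.3, with $\eta'=\eta/(2n)$, to every interior block with $\kappa_B\le1/2$. Let $V$ be spanned by the eigenvectors counted in Lemma 2.3 and by all pixels outside these blocks.

The enlarged blocks have bounded overlap, so $\sum_B\kappa_B\le CLN/R$ by the Cauchy–Schwarz inequality. A block with $\kappa_B>1/2$ has at most $2\kappa_BR^2$ pixels, and non-interior blocks contain at most $CNR$ pixels. Hence
$$\dim V\le C\Big(NR+LNR+\frac nR\log\frac n\eta\Big)\le Ck_L\log\frac n\eta.$$

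On each triangle of a treated block, put $\mathcal Ax(y)=(I-\zeta\zeta^{\mathrm T})^{1/2}Kx(y)$, using the field $\zeta$ of that block. Put $\mathcal Ax(y)=0$ elsewhere. Then $V$ is invariant under $\mathcal A^{\mathrm T}\mathcal A$, which is at least $cR^{-3}$ on $V^\perp$. Inverting $\mathcal A$ on $V^\perp$ gives $\mathcal H$.

Finally, $|\mathcal Ax|^2\le2|Kx|(|Kx|-\zeta\cdot Kx)$ at each treated pixel. The field $\zeta-z$ is supported in $41B$ and satisfies $K^{\mathrm T}(\zeta-z)=0$. Therefore
$$\sum_B(|Kx|-\zeta\cdot Kx)\le\sum_{41B}\big((1+\eta')|Kx|-\zeta\cdot Kx\big)=\sum_{41B}\big((1+\eta')|Kx|-z\cdot Kx\big).$$
By (2.9), the sum over all blocks is at most $C(D_p(x)+\eta)$. The first bound in (2.8) follows from $|Kx|\le\sqrt2$, and the second from the Cauchy–Schwarz inequality. ∎

To analyze Algorithm 1, we use two known facts.

- A half-space containing the mean of a log-concave density has probability at least $1/e$ [11].
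- For a standard Gaussian vector $\xi$, we have $\log W_\sigma(S)\le\sigma^{-1}\mathbb E\sup_{x\in S}\langle\xi,x\rangle$ [16].

From (1.2), $W_\sigma$ is also at least $1$, monotone under inclusion, and multiplicative over orthogonal products.

**Lemma 2.4** *Let $S'\subset S$ be nonempty, compact and convex, and let $\bar u=\operatorname{cen}_\sigma(S)$. Then $\bar u\in S$. If $\operatorname{dist}(\bar u,S')>2\sigma$, then $W_\sigma(S')\le0.85\,W_\sigma(S)$.*

*Proof* The potential $U=\operatorname{dist}(\cdot,S)^2/(2\sigma^2)$ has gradient $(u-\Pi_Su)/\sigma^2$, which is $\sigma^{-2}$-Lipschitz. Under the density proportional to $e^{-U}$, integration by parts gives
$$\mathbb E(u-\Pi_Su)=0,\qquad\mathbb E\langle g,u-\Pi_Su\rangle^2=\sigma^4\,\mathbb E\,\partial_g^2U\le\sigma^2\quad(\|g\|=1).$$
The first identity shows that $\bar u\in S$.

Choose a unit vector $g$ with $\langle g,\bar u-x\rangle>2\sigma$ for all $x\in S'$, and let $H=\{u:\langle g,u-\bar u\rangle\ge0\}$. By the second estimate applied to $S'$, the density of $S'$ gives $H$ probability at most $1/4$. The density of $S$ gives it at least $1/e$. Comparing the two integrals over the complement of $H$ yields $\frac34W_\sigma(S')\le(1-1/e)W_\sigma(S)$. ∎

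**Theorem 2.2** *Under (S), Algorithm 1 returns $\bar x\in X$ with $\Phi(\bar x)-\min_X\Phi\le\varepsilon$ after at most*
$$C\,k_L\Big(1+\Big(\frac M{nL^2}\Big)^{1/3}\Big)\log^3\frac{n(1+M)}\varepsilon \tag{2.10}$$
*rounds. Under (P), the same bound holds with $M=G^2/\varepsilon$.*

*Proof* Assume (S) and $M\ge nL^2$, and consider one phase. Call an inner iteration a *hit* if it changes $\bar x$.

At a hit, let $l$ be the linearization at $(1-\alpha)\bar x+\alpha u$, and let $u'=\Pi_Su$. The new point $\bar x^+$ is within $\alpha\rho$ of the query point, so
$$\Phi(\bar x^+)\le(1-\alpha)(l+\mathrm{TV})(\bar x)+\alpha(l+\mathrm{TV})(u')+\frac{M\alpha^2\rho^2}2\le(1-\alpha)\Phi(\bar x)+\alpha\Big(\lambda+\frac\Delta8\Big).$$
Thus every hit decreases $\Phi(\bar x)$, and there are at most $Ct_0$ hits. By Lemma 2.4, there are at most $1+C\log W_{\rho/2}(S_0)$ other iterations, where $S_0$ is the initial set of the phase.

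Either stopping condition reduces the gap to at most $3\Delta/4$. The first gap is at most $LN$, so there are $O(\log(n/\varepsilon))$ phases.

It remains to bound $W_{\rho/2}(S_0)$. By the minimax theorem, some convex combination $l_0\le\hat F$ of the linearizations available at the start of the phase satisfies $\min_X(l_0+\mathrm{TV})=b$. Its slope $-p$ has norm at most $L$. On $S_0$ we have $D_p\le\Delta/2$, and hence $\mathrm{TV}\le2LN$.

Apply Theorem 2.1 with $\eta=\varepsilon<\Delta$. The projection of $S_0$ onto $V$ lies in a cube of side $2N$. Its projection onto $V^\perp$ lies in the image under $\mathcal H$ of an $\ell_1$ ball of radius $C\sqrt{LN\Delta}$. Therefore
$$\log W_{\rho/2}(S_0)\le\dim V\cdot\log\Big(1+\frac{CN}\rho\Big)+\frac C\rho\Big(\big(N/L\big)^{3/2}LN\Delta\log n\Big)^{1/2}.$$
Since $\rho^2=\Delta t_0/(4M)$ and $t_0^3=MN^{5/2}L^{-1/2}$, the last term is at most $Ct_0\sqrt{\log n}$. The first is at most $Ck_L\log^2(nM/\varepsilon)$. This proves (2.10).

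Under (P), discard constant terms and replace each $F_i$ by its Moreau envelope with parameter $\mu_i=\varepsilon/(GG_i)$. One proximal round gives the values and gradients of all the envelopes. Their sum lies between $F-\varepsilon/2$ and $F$, and its gradient is $G^2/\varepsilon$-Lipschitz.

The gradient $g_i$ of the $i$th envelope lies in the domain of the conjugate $F_i^*$. Hence $F^*(\sum_ig_i)\le\sum_iF_i^*(g_i)<\infty$, which forces $\|\sum_ig_i\|\le L$. Now apply the smooth case with accuracy $\varepsilon/2$. ∎

## 3 Worst-Case Tests

We now construct data on which no method does substantially better. The first step is a large, nearly flat cube of images.

**Lemma 3.1** *Let $20\le L\le N$ and let $n$ be sufficiently large. There are an integer $d\ge ck_L/\log n$, a $d\times n$ matrix $U$ with orthonormal rows, an image $x^c\in X$ and a vector $p$ with $\|p\|\le L/2$ such that:*

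- *$\mathrm{TV}(x)-\langle p,x\rangle\ge0$ for all $x$;*
- *if $\|u\|_\infty\le1/(10N)$, then $x=x^c+U^{\mathrm T}u$ lies in $X$ and $\mathrm{TV}(x)-\langle p,x\rangle\le n^{-8}$.*

*For anisotropic TV, the same holds with $d\ge cn$.*

*Proof* Put $A=10\log n$. Let $\ell$ be the smallest even integer above $C_1A\sqrt{N/L}$, where $C_1$ is a large constant, and let $I=\lfloor(N-2)/\ell\rfloor$. Define
$$g(i)=\exp\Big(-A\cos^2\frac{\pi(i-1)}\ell\Big)\quad(1\le i\le I\ell+1),$$
and $g(i)=e^{-A}$ for all other $i$. The numbers $r(i)=1-g(i+1)/g(i)$ satisfy $|r(i)|\le CA/\ell$ and $|r(i)-r(i-1)|\le CA/\ell^2$.

Let $j_0=\lceil N/3\rceil$, $H=\lfloor N/6\rfloor$ and $\gamma(j)=\min\{1,4j/N,4(N-j)/N\}$. Call the rows $j_0+2h-1$, $1\le h\le H$, *active*. Define a dual field by
$$z(i,j)=\frac{(r(i),1)}{\sqrt{1+r(i)^2}}\ \text{ on active rows},\qquad z(i,j)=(0,\gamma(j))\ \text{ elsewhere}.$$
Every entry of $p=K^{\mathrm T}z$ is at most $4/N+CA^2/\ell^2$ in absolute value. So $\|p\|\le L/2$ when $C_1$ is large, and the first property holds.

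Let $x^0$ equal $0$ on rows $j\le j_0$, equal $h/H$ on rows $j_0+2h-1$ and $j_0+2h$, and equal $1$ on all later rows. For $1\le k\le I$, let $b_{h,k}$ equal $g(i)$ for $(k-1)\ell<i\le k\ell$ on the $h$th active row, and $0$ elsewhere. Consider
$$x=x^0-\sum_{h,k}c_{h,k}b_{h,k},\qquad0\le c_{h,k}\le1/H.$$
This image lies in $X$. It is nondecreasing in $j$ and constant along inactive rows, so $|Kx|=z\cdot Kx$ on those rows.

On the support of a bump, $Kx=c_{h,k}\,g(i)\,(r(i),1)$, except at its last pixel, where $|Kx|\le Ce^{-A}$. On the rest of an active row, $Kx=0$. Hence $\mathrm{TV}(x)-\langle p,x\rangle\le Cne^{-A}\le n^{-8}$.

There are $d=HI\ge cn/\ell$ bumps. They have disjoint supports and norms at least $1$. Take the normalized bumps as the rows of $U$, and let $x^c$ correspond to $c_{h,k}=1/(2H)$.

For anisotropic TV, use $z(i,j)=(\gamma(i),\gamma(j))$, so that $p=K^{\mathrm T}z$ has $\|p\|\le8$. Let $x^c(i,j)=(\psi(i)+\psi(j))/2$, where $\psi(i)$ is $(i-j_0)/(2H)$ clipped to $[0,1]$. Each pixel with $j_0<i,j<j_0+2H$ can be changed independently by up to $1/(10N)$ while preserving monotonicity in both variables. The anisotropic TV of every such image equals $\langle p,x\rangle$. ∎

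**Theorem 3.1** *Let $20\le L\le N$, let $n$ be sufficiently large, and let $m=2$. Consider either of the following classes:*

1. *least squares data satisfying (S) with $M=1/N$, at accuracy $\varepsilon=n^{-3}$;*
2. *data satisfying (P) with $G\le L$, at accuracy $\varepsilon=1/(n\log n)$.*

*A randomized method that solves every instance in the class with probability at least $1/2$ needs at least $ck_L/\log n$ rounds in the worst case. With anisotropic TV, it needs at least $cn$ rounds.*

*Proof* Apply Lemma 3.1, dropping a row of $U$ if necessary so that $d=2k$. Let $Z$ be a uniformly random subspace of $\mathbb R^{2k}$, of dimension $k$ or $k+1$. With $a=c_1/(N\sqrt{\log n})$ and $c_1$ small, put
$$Y=\{u:u_1=a,\ u_{k+1}=\dots=u_{2k}=0\}.$$
Let $d_1(x)$ and $d_2(x)$ be the distances of $U(x-x^c)$ from $Y$ and from $Z$. For the first class take
$$F_1=-\langle p,x\rangle+\frac{n^{-12}}2\langle p,x\rangle^2+\frac{d_1^2}{8N},\qquad F_2=\frac{d_2^2}{8N}.$$
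Up to an additive constant, these are least squares terms. For the second class take
$$F_1=-\langle p,x\rangle+\frac L4d_1,\qquad F_2=\frac L4d_2.$$
The stated regularity bounds hold in both cases. The term $F_1$ does not depend on $Z$, and every answer concerning $F_2$ is determined by one application of $\Pi_Z$. We append one query at the output $\hat x$, so that the transcript determines $d_1(\hat x)+d_2(\hat x)$.

*The two dimensions are hard to distinguish.* Fix the random choices of the method. After $j$ queries, the span of all queries and answers is invariant under $\Pi_Z$. We may therefore take the next query $w$ to be a unit vector orthogonal to this span. Almost surely the span has dimension $2j$ and meets $Z$ in dimension $j$. By rotation invariance, the rest of $Z$ is conditionally uniform in its orthogonal complement.

Put $b=(k-j)/2$. Then $\|\Pi_Zw\|^2$ has law $\mathrm{Beta}(b,b)$ if $\dim Z=k$, and law $\mathrm{Beta}(b+\frac12,b-\frac12)$ if $\dim Z=k+1$. Given this number, the answer has the same law in both cases. The Kullback–Leibler divergence of the first Beta law from the second is
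$$\log\frac{\Gamma(b+\frac12)\Gamma(b-\frac12)}{\Gamma(b)^2}\le\log\frac b{b-\frac12}\le\frac1{k-j-1}.$$
By the chain rule and Pinsker's inequality, the two laws of a transcript of at most $k/100$ queries have statistical distance at most $0.1$.

*The case $\dim Z=k$.* Write $Z=\ker\Xi$ for a standard Gaussian $k\times2k$ matrix $\Xi$. For $u\in Y$, the norm $\|\Xi u\|$ is at least $a$ times the distance of the first column from the span of the next $k-1$ columns. This distance is the absolute value of a standard normal variable. Also $\operatorname{dist}(u,Z)\ge\|\Xi u\|/\|\Xi\|$, and $\|\Xi\|\le C\sqrt k$ with probability at least $0.95$. So, with probability at least $0.9$,
$$d_1(\hat x)+d_2(\hat x)\ge\operatorname{dist}(Y,Z)\ge ca/\sqrt k. \tag{3.1}$$

*The case $\dim Z=k+1$.* Suppose that at most $k/100$ queries are made. By (3.1) and the transcript bound, $d_1(\hat x)+d_2(\hat x)\ge ca/\sqrt k$ still holds with probability at least $0.8$.

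However, $Z$ now meets the span of the first $k$ coordinates in a uniformly random line. Thus $Y\cap Z$ contains $a\xi/\xi_1$, where $\xi$ is standard Gaussian in that span. For small $c_1$, this point has maximum norm at most $1/(10N)$ with probability at least $0.9$. In that event, Lemma 3.1 gives $\min_X\Phi\le2n^{-8}$.

Both events hold with probability at least $0.7$. Since $k\le n$, we then have $\Phi(\hat x)\ge cn^{-5/2}/\log n$ in the first class, and $\Phi(\hat x)\ge c/(n\sqrt{\log n})$ in the second. For large $n$, the error exceeds $\varepsilon$. Averaging over $Z$ gives a fixed instance on which the method fails with probability greater than $1/2$. ∎

## 4 Concluding Remarks

In the two classes of Theorem 3.1, planar isotropic TV reconstruction takes $\sqrt L\,n^{3/4}$ rounds, up to logarithms, while anisotropic TV takes a number of rounds at least linear in $n$. The exponent comes from a balance between two counts. Cutting the image into blocks of side $R$ leaves about $n/R$ free values on the block boundaries. A data gradient of norm $L$ can create about $L\sqrt n\,R$ further free values inside the blocks. The bumps of Lemma 3.1 show that the balance is attained.

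The results have three limitations. They count rounds only, and we do not know whether the bound can be reached with the linear work per iteration of [17]. They do not determine the optimal number of rounds at moderate accuracy. Finally, Lemma 2.2 uses a scalar stream function, so three-dimensional images require another argument.
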